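# An elementary proof of the precise asymptotics of reweighted least squares for linear diagonal networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many algorithms for sparse regression alternate between solving a weighted ridge problem and updating its weights. For independent batches of Gaussian data, Kaushik, Romberg and Muthukumar showed that a scalar recursion describes the empirical distribution of the iterates in the high-dimensional limit. Their proof applies the Convex Gaussian Min-Max Theorem to a family of perturbed objectives. We give a short proof from the normal equations, using matrix identities and moments of order at most four. The idea is to delete the columns of the design in slowly growing blocks. This produces Gaussian variables that are exactly independent within each block, which is enough for a law of large numbers. The same argument covers grouped reweighting, unbounded signals and the squared test error.

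## 1 Introduction

A sparse linear model can be fitted by writing its coefficient vector as an entrywise product $u\odot v$ and penalizing the factors quadratically. This parameterization is called a *linear diagonal network*. For fixed $v$, fitting $u$ is a ridge regression, so it is natural to alternate that regression with an update $v\leftarrow\psi(u,v)$. Different choices of $\psi$ give alternating minimization [2], iteratively reweighted least squares (IRLS) [3] and linear recursive feature machines [4].

Kaushik, Romberg and Muthukumar [1] determined the high-dimensional behavior of this family when each iteration receives fresh Gaussian data. By their main theorem, the entries of each ridge solution are asymptotically distributed as a shrunken version of the signal plus Gaussian noise. Their proof perturbs the objective by a test function, finds the limiting optimal value by Gaussian comparison, and differentiates in the perturbation. In this paper, we read the distribution directly from the linear equations that the solution satisfies.

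**Contributions:**

**(1)** We give an elementary proof of [1, Theorem 1]. Beyond basic linear algebra and probability, it quotes only the standard characterization of Wasserstein convergence, which [1] also uses.

**(2)** The proof needs fewer hypotheses. It allows unbounded signals, the reweighting $\psi(u,v)=|uv|$ and the squared test error, all of which [1] supports only by simulation. It also allows weights equal to zero.

**(3)** The grouped result [1, Theorem 2] follows in a few more lines.

### 1.1 Related work

**Gaussian comparison and message passing:** The proof in [1] is the only one we know for the theorem as stated. It combines the Convex Gaussian Min-Max Theorem (CGMT) [5] with the perturbation method of [6]. For a single regression, distributional limits were obtained from the CGMT in [7, 8]. Those results restrict the covariance, which here is $\operatorname{diag}(v)^2$. For example, [8, Theorem 2.2] requires bounds on $\max_i v_i^2$ and $d^{-1}\sum_i v_i^{-2}$, and both can fail after one step of alternating minimization. Another route to the distribution of a ridge estimator is to first develop a state evolution for approximate message passing, as in [9].

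**Leave-out arguments:** Deleting part of the design to create independence is the cavity method. El Karoui [10] made it rigorous for ridge-regularized regression by deleting single rows and single columns, and his work is the closest in method to ours. Column deletion is also used for the debiased Lasso in [11] and for universality in [12]. Several indices are deleted at once in [13] and in [9, Remark 1].

**Debiasing and resolvent identities:** Our decomposition (8) has the form familiar from debiasing with a degrees-of-freedom adjustment [14, 15]. Lemma 1 is a block version of the classical derivation of the Marchenko–Pastur equation [16, 17]. What we add is the use of a partition into *growing* blocks, together with an error bound that is relative to the estimation error. These give the whole empirical distribution with no decorrelation estimate between coordinates and no upper or lower bound on individual weights.

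## 2 Background and formulation

**Notation:** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. Constants $C$ do not depend on $d$. The symbols $O_P$ and $o_P$ refer to convergence in probability.

For $v,\theta\in\mathbb R^d$, the notation $(v,\theta)\rightsquigarrow(V,\Theta)$ means that $(V,\Theta)$ has finite second moments and
$$\mathcal W_2\Big(\frac1d\sum_{i=1}^d\delta_{(v_i,\theta_i)},\ \operatorname{Law}(V,\Theta)\Big)\overset P\to0,$$
where $\mathcal W_2$ is the Wasserstein-2 distance. Longer tuples are treated in the same way. The class PL(2) consists of the functions satisfying $|g(x)-g(x')|\le C(1+\|x\|+\|x'\|)\|x-x'\|$.

**Formulation:** Fix $\lambda>0$, $\sigma\ge0$ and $\kappa>0$, and let $n,d\to\infty$ with $d/n=\kappa$. The data at time $t\ge0$ are $X^{(t)}\in\mathbb R^{n\times d}$ and
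$$y^{(t)}=\tfrac1{\sqrt d}X^{(t)}\theta^*+\epsilon^{(t)}.$$
The entries of $X^{(t)}$ are i.i.d. $\mathcal N(0,1)$, and $\epsilon^{(t)}\sim\mathcal N(0,\sigma^2I_n)$. All designs and noise vectors are independent of one another and of $(v^{(0)},\theta^*)$. The algorithm is
$$
\begin{aligned}
u^{(t+1)}&=\arg\min_{u\in\mathbb R^d}\ \frac1n\Big\|y^{(t)}-\frac1{\sqrt d}X^{(t)}(u\odot v^{(t)})\Big\|^2+\frac\lambda d\|u\|^2,\\
v^{(t+1)}&=\psi(u^{(t+1)},v^{(t)}),
\end{aligned}\tag{1}
$$
with $\psi$ applied entrywise.

## 3 A direct characterization of the iterates

We make one assumption on the starting point and one on the reweighting.

**Assumption 1.** $(v^{(0)},\theta^*)\rightsquigarrow(V,\Theta)\sim\Pi_0$ for some law $\Pi_0$.

**Assumption 2.** The function $\psi$ is continuous, and $|\psi(u,v)|\le C(1+|u|+|v|+|uv|)$.

These follow from the assumptions of [1]. There, $\theta^*$ must also be bounded, the weights must be nonzero, and $\psi$ must be bounded or have $\psi^2\in\mathrm{PL}(2)$. Either alternative gives $|\psi(u,v)|\le C(1+|u|+|v|)$.

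We read [1, Assumption 2] as requiring continuity of $\psi$ in both alternatives, as Step 3 of the proof there does. The statement would be false otherwise. Take $\psi=1$ for $v\le1$ and $\psi=-1$ for $v>1$, with $v^{(0)}_i=1+1/d$. Then every $v_i^{(1)}$ equals $-1$, while the recursion below predicts $+1$.

The recursion of [1] is as follows. Given $\Pi_t$, let $(V,\Theta)\sim\Pi_t$ and $G\sim\mathcal N(0,1)$ be independent, and set
$$
\begin{aligned}
(\tau_{t+1},\beta_{t+1})&=\arg\max_{\tau\ge0}\min_{\beta\ge0}\Big\{\frac{\tau\sigma^2}\beta+\tau\beta(1-\kappa)-\tau^2+\tau\lambda\,\mathbb E\Big[\frac{\Theta^2+\beta^2\kappa}{\tau V^2+\beta\lambda}\Big]\Big\},\\
Q_{t+1}&=\frac{\tau_{t+1}V(\Theta+\beta_{t+1}\sqrt\kappa\,G)}{\tau_{t+1}V^2+\beta_{t+1}\lambda},\qquad
\Pi_{t+1}=\operatorname{Law}\big(\psi(Q_{t+1},V),\Theta\big).
\end{aligned}\tag{2}
$$
At $\beta=0$, the objective is defined by its limit.

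We will use an explicit form of this recursion. The function
$$F(x)=x+\kappa\,\mathbb E\Big[\frac{xV^2}{\lambda+xV^2}\Big],\qquad x\ge0,\tag{3}$$
is continuous and strictly increasing, with $F(0)=0$ and $F(1)\ge1$. Let $\gamma\in(0,1]$ be the solution of $F(\gamma)=1$, and put
$$k(v)=\frac{\gamma v}{\lambda+\gamma v^2},\qquad h(v)=v\,k(v),\qquad H=h(V).$$
Both $k$ and $h$ are bounded and continuous, and $0\le h<1$. Proposition 1 in Appendix C verifies that
$$Q_{t+1}=k(V)\big(\Theta+\beta_*\sqrt\kappa\,G\big),\qquad
\beta_*=\left(\frac{\sigma^2+\mathbb E[(1-H)^2\Theta^2]}{\gamma+\kappa\,\mathbb E[H(1-H)]}\right)^{1/2}.\tag{4}$$

**Theorem 1.** *Under Assumptions 1 and 2, fix $t\ge0$, and let $g:\mathbb R^3\to\mathbb R$ be continuous with $|g(u,v,\theta)|\le C(1+u^2+v^2+\theta^2+u^2v^2)$. Then*
$$\frac1d\sum_{i=1}^d g\big(u_i^{(t+1)},v_i^{(t)},\theta_i^*\big)\overset P\to\mathbb E\big[g(Q_{t+1},V,\Theta)\big],\qquad (V,\Theta)\sim\Pi_t.$$

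Every PL(2) function and every bounded continuous function is admissible, so this contains [1, Theorem 1]. The proof is in Appendix A.

In outline, the normal equations express $u_i$ through the inner product of the $i$th column with the residual. If we delete a block of columns from both the fit and the response, the new residual is independent of those columns. Their inner products with its direction are therefore exactly i.i.d. Gaussian. Restoring the block adds a correction that is asymptotically $\gamma$ times the estimation error, and the normal equations then decouple into scalar equations. The only remaining unknown is the norm of the residual. Expanding its square gives a linear equation for that square.

This removes the main components of the proof in [1]: the CGMT and the compactness lemmas needed to apply it, the minimax exchange, the concentration and uniform convergence of Moreau envelopes, the smoothing of test functions, and the differentiation of the limiting optimal value.

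### 3.1 Application to the squared test error

The function $g(u,v,\theta)=(uv-\theta)^2$ is not in PL(2), but Theorem 1 applies to it. Since $F(\gamma)=1$, the denominator in (4) equals $1-\kappa\,\mathbb E[H^2]$. Hence
$$\frac1d\big\|u^{(t+1)}\odot v^{(t)}-\theta^*\big\|^2\overset P\to\mathbb E[(1-H)^2\Theta^2]+\kappa\beta_*^2\,\mathbb E[H^2]=\beta_*^2-\sigma^2.$$

## 4 Grouped reweighting

Fix $b\ge1$ and split the coordinates into $M=d/b$ consecutive groups of size $b$. Write $v_{[i]}\in\mathbb R^b$ for the $i$th group of $v$. In (1), let $\psi:\mathbb R^b\times\mathbb R^b\to\mathbb R^b$ act on each group. Assumption 1 now refers to the empirical law of the $M$ pairs $(v^{(0)}_{[i]},\theta^*_{[i]})$. In the growth conditions on $\psi$ and $g$, absolute values become norms and $uv$ becomes $u\odot v$.

The law $\Pi_t$ now lives on $\mathbb R^b\times\mathbb R^b$. The scalars $\tau_{t+1},\beta_{t+1}$ are computed from (2) under the averaged law
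$$\bar\Pi_t=\frac1b\sum_{j=1}^b\operatorname{Law}(V_j,\Theta_j).$$
The formula for $Q_{t+1}$ is read entrywise, with $G\sim\mathcal N(0,I_b)$, and $\Pi_{t+1}$ is defined as before. This is the grouped recursion of [1].

**Theorem 2.** *With these conventions, for every $t\ge0$ and every continuous $g:(\mathbb R^b)^3\to\mathbb R$ satisfying the growth condition,*
$$\frac1M\sum_{i=1}^M g\big(u_{[i]}^{(t+1)},v_{[i]}^{(t)},\theta_{[i]}^*\big)\overset P\to\mathbb E\big[g(Q_{t+1},V,\Theta)\big].$$

The proof is also in Appendix A.

## 5 Conclusion

The asymptotics of batched reweighted least squares follow from a block deletion identity, a resolvent estimate and a law of large numbers. The solution depends on each weight through the bounded functions $k$ and $h$, which explains why very large and very small weights cause no difficulty. As in [1], the current weights must be independent of the current design, so the argument does not address reuse of the same batch.

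## A Proof of main results

### A.1 Background

Let $\nu_d,\nu$ be laws with finite second moments on a closed set $E\subseteq\mathbb R^p$ containing the origin. The following are equivalent [18, Definition 6.8 and Theorem 6.9]:

- **(a)** $\mathcal W_2(\nu_d,\nu)\to0$.
- **(b)** $\int\varphi\,d\nu_d\to\int\varphi\,d\nu$ for every bounded Lipschitz $\varphi$ and for $\varphi(x)=\|x\|^2$.
- **(c)** The same convergence holds for every continuous $\varphi$ with $|\varphi(x)|\le C(1+\|x\|^2)$ on $E$.

For random $\nu_d$, the equivalence holds in probability, because countably many functions suffice in (b) and one can pass to almost surely convergent subsequences. The class PL(2) lies between the classes in (b) and (c), so our notion of convergence agrees with that of [1].

We use two consequences. By (c), the relation $\rightsquigarrow$ is preserved by continuous maps of at most linear growth. By (a), it is unaffected by changes of norm $o_P(\sqrt d)$ in the vectors, as one sees by coupling entries with the same index.

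### A.2 Proof of Theorems 1 and 2

*Proof of Theorem 1.* We use induction on $t$, with the hypothesis $(v^{(t)},\theta^*)\rightsquigarrow(V,\Theta)\sim\Pi_t$. Abbreviate $u=u^{(t+1)}$, $v=v^{(t)}$, $\theta=\theta^*$ and $Q=Q_{t+1}$. We will prove
$$(u,v,\theta,u\odot v)\rightsquigarrow(Q,V,\Theta,QV).\tag{5}$$

We may take $v$ and $\theta$ to be deterministic. Indeed, they are independent of $(X^{(t)},\epsilon^{(t)})$, and every subsequence has a further subsequence along which their empirical law converges almost surely. Along it, we apply the deterministic case conditionally and use bounded convergence.

Set $A=X^{(t)}/\sqrt n$, $\eta=\sqrt\kappa\,\epsilon^{(t)}$ and $D=\operatorname{diag}(v)$. After multiplication by $d$, the objective in (1) is $\|A(\theta-Du)+\eta\|^2+\lambda\|u\|^2$. Define the error, the residual and its normalized length by
$$e=\theta-Du,\qquad r=Ae+\eta,\qquad \omega=\frac{\|r\|}{\gamma\sqrt n}.$$
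The normal equations are
$$\lambda u=DA^\top r.\tag{6}$$
Substituting them into the definition of $r$ gives
$$r=R(A\theta+\eta),\qquad R=(I+\lambda^{-1}AD^2A^\top)^{-1}.$$
Since $0\preceq R\preceq I$ and $\mathbb E\|A\theta+\eta\|^2=\|\theta\|^2+d\sigma^2=O(d)$, we have $\omega=O_P(1)$.

**Step 1: Extracting the Gaussian variables.** Choose integers $m\to\infty$ with $m^3/d\to0$. Cut $\{1,\dots,d\}$ into consecutive blocks $S$ of length $m$, the last one absorbing the remainder, so that $m\le|S|\le2m$. Write $A_S,D_S,e_S,\dots$ for the restrictions to the columns or coordinates in $S$. With $a_j$ the $j$th column of $A$, define
$$R_{-S}=\Big(I+\lambda^{-1}\sum_{j\notin S}v_j^2a_ja_j^\top\Big)^{-1},\qquad r_{-S}=R_{-S}\Big(\eta+\sum_{j\notin S}\theta_ja_j\Big),$$
$$\Gamma_S=A_S^\top R_{-S}A_S,\qquad z_S=\sqrt n\,A_S^\top\frac{r_{-S}}{\|r_{-S}\|}.$$
If $r_{-S}=0$, use a fixed unit vector in place of the last fraction.

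Since $r_{-S}$ is independent of $A_S$, each $z_S$ is a standard Gaussian vector. Let $z\in\mathbb R^d$ be their concatenation. Different blocks of $z$ need not be independent.

By (6),
$$R_{-S}^{-1}r=R^{-1}r-\lambda^{-1}A_SD_S^2A_S^\top r=A\theta+\eta-A_SD_Su_S=R_{-S}^{-1}r_{-S}+A_Se_S.$$
This gives the deletion identity
$$r=r_{-S}+R_{-S}A_Se_S.\tag{7}$$
Multiplying by $A_S^\top$, we obtain
$$A_S^\top r-\gamma(e_S+\omega z_S)=(\Gamma_S-\gamma I)e_S+\frac{\|r_{-S}\|-\|r\|}{\sqrt n}\,z_S.$$
Also, (7) and $R_{-S}^2\preceq R_{-S}$ give $\|r-r_{-S}\|\le\|\Gamma_S\|^{1/2}\|e_S\|$. Summing squared norms over the blocks therefore yields
$$A^\top r=\gamma(e+\omega z+\rho),\qquad\|\rho\|\le\delta\|e\|,\tag{8}$$
where
$$\delta=\frac1\gamma\max_S\Big(\|\Gamma_S-\gamma I\|+\|\Gamma_S\|^{1/2}\frac{\|z_S\|}{\sqrt n}\Big).$$
Lemma 1 shows that $\max_S\|\Gamma_S-\gamma I\|=o_P(1)$. Moreover,
$$\mathbb E\sum_S\frac{\|z_S\|^4}{n^2}\le\frac dm\cdot\frac{3(2m)^2}{n^2}\to0.$$
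Hence $\delta=o_P(1)$.

**Step 2: Identifying the noise level.** Insert (8) and $e=\theta-Du$ into (6), and solve for each coordinate. With $h_i=h(v_i)$, the result is
$$
\begin{aligned}
u_i&=k(v_i)(\theta_i+\omega z_i+\rho_i),\\
e_i&=(1-h_i)\theta_i-h_i(\omega z_i+\rho_i),\\
(A^\top r)_i&=\gamma(1-h_i)(\theta_i+\omega z_i+\rho_i).
\end{aligned}\tag{9}
$$
The second line gives $\|e\|\le\|\theta\|+\omega\|z\|+\delta\|e\|$. Since $\mathbb E\|z\|^2=d$, it follows that $\|e\|=O_P(\sqrt d)$, and so $\|\rho\|=o_P(\sqrt d)$. By Lemma 2, independence within blocks is enough to give
$$(v,\theta,z)\rightsquigarrow(V,\Theta,G).\tag{10}$$

We now find $\omega$ from the identity
$$\gamma^2\omega^2=\frac{\|r\|^2}n=\frac{e^\top A^\top r}n+\frac{\eta^\top r}n.\tag{11}$$
For the first term, use (9) and discard $\rho$ by the Cauchy–Schwarz inequality:
$$
\begin{aligned}
\frac{e^\top A^\top r}n&=\frac{\gamma\kappa}d\sum_{i=1}^d(1-h_i)\big[(1-h_i)\theta_i^2+\omega(1-2h_i)\theta_iz_i-\omega^2h_iz_i^2\big]+o_P(1)\\
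&=\gamma\kappa\Big(\mathbb E[(1-H)^2\Theta^2]-\omega^2\,\mathbb E[H(1-H)]\Big)+o_P(1).
\end{aligned}
$$
The second equality applies (10) to the three coefficients of this polynomial in $\omega$, and uses $\omega=O_P(1)$.

For the second term in (11), write $\eta^\top r=\eta^\top R\eta+\eta^\top RA\theta$. Given $A$, this has mean $\kappa\sigma^2\operatorname{tr}R$ and variance at most $2\kappa^2\sigma^4n+\kappa\sigma^2\|A\theta\|^2$. The latter has expectation $O(n)$. Chebyshev's inequality and Lemma 1 give
$$\frac{\eta^\top r}{n}=\gamma\kappa\sigma^2+o_P(1).$$

After division by $\gamma$, equation (11) becomes
$$\omega^2\big(\gamma+\kappa\,\mathbb E[H(1-H)]\big)=\kappa\big(\sigma^2+\mathbb E[(1-H)^2\Theta^2]\big)+o_P(1).$$
The coefficient of $\omega^2$ is positive, so $\omega\overset P\to\beta_*\sqrt\kappa$.

**Step 3: Closing the induction.** Put $w=\theta+\beta_*\sqrt\kappa\,z$. Since $k$ and $h$ are bounded, the first line of (9) gives
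$$\|u-k(v)\odot w\|+\|u\odot v-h(v)\odot w\|=o_P(\sqrt d).\tag{12}$$
The tuple $(k(v_i)w_i,\,v_i,\,\theta_i,\,h(v_i)w_i)$ is a fixed continuous function of $(v_i,\theta_i,z_i)$ with at most linear growth. Thus (10), (12) and (4) prove (5).

All the laws in (5) are supported on the closed set $E=\{(x_1,x_2,x_3,x_1x_2):x\in\mathbb R^3\}$. On $E$, the function $g(x_1,x_2,x_3)$ has at most quadratic growth, so (c) gives the theorem at time $t$. On the same set, the continuous map $(\psi(x_1,x_2),x_3)$ has at most linear growth. Therefore
$$(v^{(t+1)},\theta^*)\rightsquigarrow(\psi(Q,V),\Theta)\sim\Pi_{t+1},$$
which is the induction hypothesis at time $t+1$. ∎

*Proof of Theorem 2.* Suppose the empirical law of the groups of $(v,\theta)$ converges to $\Pi_t$, and reduce to deterministic vectors as before. By (c), the empirical law of their individual entries converges to $\bar\Pi_t$. The least-squares step does not involve the grouping. Hence (12) holds, with $\gamma$ and $\beta_*$ computed from $\bar\Pi_t$.

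Choose $m$ to be a multiple of $b$, so that every block is a union of groups. Lemma 2, applied to the groups, gives (10) with $G\sim\mathcal N(0,I_b)$. Step 3 now applies to the groups, with $E=\{(x_1,x_2,x_3,x_1\odot x_2):x_1,x_2,x_3\in\mathbb R^b\}$. It gives both the conclusion and the next induction hypothesis. ∎

## B Technical lemmas

The first lemma uses the matrices $R$, $R_{-S}$ and $\Gamma_S$ defined in Appendix A.2. The weights $v$ are deterministic, and their empirical law converges to that of $V$.

**Lemma 1.** *We have $n^{-1}\operatorname{tr}R\overset P\to\gamma$ and $\max_S\|\Gamma_S-\gamma I\|\overset P\to0$.*

*Proof.* Write $\hat\gamma=n^{-1}\operatorname{tr}R$, $\hat\gamma_S=n^{-1}\operatorname{tr}R_{-S}$ and $B_S=\lambda^{-1/2}A_SD_S$. Since $R^{-1}-R_{-S}^{-1}=B_SB_S^\top$,
$$R_{-S}-R=RB_SB_S^\top R_{-S}.\tag{13}$$
This matrix has rank at most $2m$. Its norm is at most one, because $R$ and $R_{-S}$ both lie between $0$ and $I$. Thus $|\hat\gamma_S-\hat\gamma|\le2m/n$.

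Condition on the columns outside $S$, and express $A_S$ in an orthonormal eigenbasis of $R_{-S}$, with eigenvalues $\mu_l\in[0,1]$. The $(i,j)$ entry of $\Gamma_S-\hat\gamma_SI$ takes the form
$$\frac1n\sum_{l=1}^n\mu_l\big(x_{li}x_{lj}-\mathbf 1_{i=j}\big),$$
where the $x_{li}$ are i.i.d. $\mathcal N(0,1)$. The summands are independent and centered, with bounded fourth moments. Expanding the fourth power leaves $O(n^2)$ terms with nonzero mean, so the entry has fourth moment at most $C/n^2$. By Cauchy–Schwarz,
$$\mathbb E\sum_S\|\Gamma_S-\hat\gamma_SI\|_F^4\le\frac dm\,(2m)^4\,\frac C{n^2}\to0.$$
Consequently $\zeta:=\max_S\|\Gamma_S-\hat\gamma I\|=o_P(1)$.

It remains to locate $\hat\gamma$. Put $N_S=B_S^\top R_{-S}B_S=\lambda^{-1}D_S\Gamma_SD_S$. Multiplying (13) by $B_S^\top$ on the left and $B_S$ on the right gives
$$B_S^\top RB_S=N_S(I+N_S)^{-1}.$$
Taking the normalized trace of $I=R+\sum_SRB_SB_S^\top$, we find
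$$1=\hat\gamma+\frac1n\sum_S\operatorname{tr}\big[N_S(I+N_S)^{-1}\big].$$

Let $\gamma_-=\max(\hat\gamma-\zeta,0)$ and $\gamma_+=\hat\gamma+\zeta$, so that $\gamma_-D_S^2\preceq\lambda N_S\preceq\gamma_+D_S^2$. The map $N\mapsto N(I+N)^{-1}=I-(I+N)^{-1}$ is increasing on positive semidefinite matrices. Hence
$$F_d(\gamma_-)\le1\le F_d(\gamma_+),\qquad\text{where}\quad F_d(x)=x+\frac1n\sum_{i=1}^d\frac{xv_i^2}{\lambda+xv_i^2}.$$
Each $F_d$ is increasing. Also $F_d\to F$ pointwise, since the summand is bounded and continuous in $v_i$. For fixed $a\in(0,\gamma)$ and large $d$, we therefore have $F_d(\gamma-a)<1<F_d(\gamma+a)$. This forces $\gamma_-<\gamma+a$ and $\gamma_+>\gamma-a$, so $|\hat\gamma-\gamma|\le a+\zeta$. Since $a$ can be arbitrarily small, both claims follow. ∎

**Lemma 2.** *Let $x_1,\dots,x_M\in\mathbb R^p$ be a deterministic array whose empirical law converges in $\mathcal W_2$ to $\nu$. Partition the indices into deterministic blocks of size at least $\ell$, where $\ell\to\infty$. Suppose that, within each block, the random vectors $z_i$ are i.i.d. $\mathcal N(0,I_b)$. Then the empirical law of the pairs $(x_i,z_i)$ converges to $\nu\otimes\mathcal N(0,I_b)$ in $\mathcal W_2$, in probability.*

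*Proof.* We check (b). Let $\varphi$ be bounded and Lipschitz, or let $\varphi(x,z)=\|x\|^2+\|z\|^2$. In both cases $\operatorname{Var}\varphi(x_i,z_i)\le C$. The sum over a block $S$ thus has standard deviation at most $\sqrt{C|S|}\le|S|\sqrt{C/\ell}$.

Standard deviation is subadditive whatever the dependence between blocks. So $M^{-1}\sum_i\varphi(x_i,z_i)$ has standard deviation at most $\sqrt{C/\ell}\to0$. Its mean converges to the required limit by (c), applied to $x\mapsto\mathbb E\,\varphi(x,G)$. ∎

## C Solving the min-max problem

Formulas equivalent to (4) appear in [1, Appendix C], following [7]. We verify them here, including existence and uniqueness of the optimizer.

**Proposition 1.** *If $\sigma^2+\mathbb E\Theta^2>0$, the optimization problem in (2) has the unique solution $(\tau,\beta)=(\gamma\beta_*,\beta_*)$, and hence (4) holds. Otherwise the optimal $\tau$ is zero, and both (4) and (2), with any $\beta>0$, give $Q_{t+1}=0$.*

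*Proof.* Let $f(\tau,\beta)$ be the objective. It vanishes when $\tau=0$. For $\tau,\beta>0$, the substitution $x=\tau/\beta$ gives
$$f=L(x)+\tau^2\,\frac{1-F(x)}x,\qquad L(x)=x\sigma^2+\mathbb E\Big[\frac{\lambda x\Theta^2}{\lambda+xV^2}\Big].$$
If $\sigma^2+\mathbb E\Theta^2=0$, then $L=0$ and $\beta_*=0$. For every $\tau>0$, the objective is negative when $x>\gamma$. This proves the second assertion.

Now suppose $\sigma^2+\mathbb E\Theta^2>0$. Differentiation under the expectations is justified by the finite second moments, and gives
$$L'(\gamma)=\sigma^2+\mathbb E[(1-H)^2\Theta^2],\qquad\gamma F'(\gamma)=\gamma+\kappa\,\mathbb E[H(1-H)].$$
Fix $\tau>0$. At $x=\gamma$, the objective equals $L(\gamma)>0$, whatever the value of $\tau$. Its derivative in $x$ there is $L'(\gamma)-\tau^2F'(\gamma)/\gamma$, which vanishes exactly when $\tau=\gamma\beta_*$. Thus $\inf_\beta f(\tau,\beta)<L(\gamma)$ for every $\tau\ne\gamma\beta_*$, including $\tau=0$.

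For $\tau=\gamma\beta_*$, the point $\beta_*$ is a critical point of $f(\tau,\cdot)$, and this function is strictly convex. Indeed, for $c\ge0$, the function $\beta^2/(c+\lambda\beta)$ is convex, while $1/\beta$ and $1/(c+\lambda\beta)$ are strictly convex. The last two enter with weights $\tau\sigma^2$ and $\tau\lambda\Theta^2$, which do not both vanish almost surely. So $\beta_*$ is the unique minimizer, with value $L(\gamma)$, and $\gamma\beta_*$ is the unique maximizing $\tau$. ∎
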